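# The Long-Run Cost of Limited Cognitive Load in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that economizes on information can fix a tolerable distortion $D$, put a price $\lambda$ on information, or cap its information rate. For one decision, these choices trace the same rate-distortion curve. We show that they have very different consequences when applied at every step, as in the continual-learning framework of Arumugam, Ho, Goodman, and Van Roy (2023). For exact Bayesian agents in episodic Markov decision processes with $S\ge2$ states per step, $A\ge2$ actions, and horizon $H$, we determine the worst-case long-run regret per episode of each agent up to universal constants, for all parameter values. When distortion is lost action value, a threshold costs $\Theta(\min\{H,SH^2D\})$ if $S\le A^{\lfloor H/2\rfloor}$. If $S\ge A^{H-1}$, a threshold as small as $A^{-(H-1)}$ costs a constant in every episode. A price costs $\Theta(\min\{H,\lambda H^2\log\min\{SA,A^H\}\})$. Every positive rate cap has zero long-run cost. In our examples, the agent repeatedly pays for access to an opportunity that it never takes.

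## 1 Introduction

A normative account of limited cognition should say what a limitation costs. This is harder when decisions come in sequences, because the value of one choice depends on how carefully later choices will be made. A small allowance for error at each step need not produce a small loss overall.

Arumugam et al. (2023) model limited cognition as a lossy channel from beliefs to actions. The regret bounds they present have a sublinear term for learning and a linear term for tolerating distortion. For a threshold $D$ on squared error, the latter is $\sqrt D$ per period in a bandit. For an agent that compresses its model once per episode, it is $2H\sqrt D$ per episode. Their own addition to this line of work is a continual agent that solves a new rate-distortion problem at every step, with distortion measured by optimal action values. They give no regret bound for it. The natural extension would charge $D$ per step for linear distortion, or $\sqrt D$ per step for squared distortion.

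We show that this extension fails, and we find the correct order of the cost in finite episodic problems. Two effects are responsible. An opportunity can be too unlikely to merit attention in any one state, although it is certain to exist in some state. In addition, an agent guided by optimal action values will pay to move toward such an opportunity, although it will ignore the opportunity on arrival. The first effect can multiply the cost of a threshold by the number of states. The second can multiply it again by the horizon. A matching upper bound, valid for every prior, shows that nothing worse can happen.

We proceed in two parts. Section 2 describes three ways to limit the capacity of a single decision. Section 3 determines their long-run costs and shows that keeping one sampled hypothesis for a whole episode removes the amplification. Section 4 discusses earlier work, and the appendices contain the proofs.

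## 2 Capacity Limits on a Single Decision

### 2.1 Beliefs, Targets, and Actions

An agent holds a belief about an unknown environment $\mathcal M$ and must choose an action in $[A]=\{1,\dots,A\}$. Each action has a bounded *gap* $\Delta(a)\ge0$, which is its shortfall from the best action in $\mathcal M$. Gaps are random because they depend on $\mathcal M$. Fix $p\ge1$ and measure distortion by $\Delta(a)^p$. Arumugam et al. (2023) use $p=1$ for continual learning and $p=2$ for bandits.

A *channel* $\delta(a\mid\mathcal M)$ defines a *target action* $\widetilde A$. Its *rate* is the mutual information $\mathbb I(\mathcal M;\widetilde A)$, in nats, and its *distortion* is $\mathbb E[\Delta(\widetilde A)^p]$. The agent acts by sampling an environment from its belief and passing that sample through the channel. The executed action therefore has the same marginal law $q$ as $\widetilde A$, but is independent of the true environment.

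### 2.2 Thresholds, Prices, and Caps

We consider three ways to select the channel. They correspond to Equations 4, 3, and 5 of Arumugam et al. (2023), respectively.

- A **threshold agent** with $D>0$ minimizes the rate subject to distortion at most $D$. Among the minimizers, it takes one of least distortion.
- A **price agent** with $\lambda>0$ minimizes the distortion plus $\lambda$ times the rate.
- A **capped agent** with $R\ge0$ minimizes the distortion subject to rate at most $R$.

All remaining ties may be broken by any measurable rule.

For a given belief, all three agents select points on the same curve. However, the correspondence between $D$, $\lambda$, and $R$ changes with the belief and the state. Holding one parameter fixed over a lifetime is therefore different from holding another fixed.

## 3 Capacity Limits on a Sequence of Decisions

### 3.1 Problem Formulation

The environment $\mathcal M$ is an episodic Markov decision process (MDP) drawn from a known prior. It has horizon $H$, at most $S$ states at each step, $A\ge2$ actions, and a known initial distribution. Action $a$ in state $s$ at step $h$ produces a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_h(\cdot\mid s,a)$. Rewards and transitions may depend on $h$, and the prior may correlate them arbitrarily.

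Let $Q_h^\star$ and $V_h^\star$ be the optimal value functions of $\mathcal M$, and let
$$\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a).$$
At every step the agent computes its exact posterior, selects a channel for the gaps $\Delta_h(s_h,\cdot)$, and acts as in Section 2. This is the continual formulation of Arumugam et al. (2023, Section 3.2) in an environment that resets every $H$ steps. Later episodes add the same amount to every action value, so they do not affect the gaps.

By telescoping the Bellman equation, the Bayesian regret of episode $k$ is
$$\mathrm{Reg}_k=\mathbb E\Big[V_1^\star(s_1^k)-\sum_{h=1}^H r_h(s_h^k,a_h^k)\Big]=\sum_{h=1}^H\mathbb E\big[\Delta_h(s_h^k,a_h^k)\big].$$
We study the *long-run regret* $\mathcal L=\limsup_{k\to\infty}\mathrm{Reg}_k$, which lies in $[0,H]$. Cumulative regret over $K$ episodes is at most $\mathcal LK+o(K)$.

### 3.2 The Cost of Thresholds and Prices

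For $N\ge1$, define
$$\varphi(N)=\begin{cases}\min\{1,(DN)^{1/p}\}&\text{for a threshold agent},\\ \min\{1,(\lambda\log(AN))^{1/p}\}&\text{for a price agent}.\end{cases}$$
Up to constants, $\varphi(N)$ is the largest bonus that can escape the agent's attention when hidden in one of $N$ equally likely states. Set
$$N_j=\min\{S,A^{j-1}\},\qquad F=\sum_{j=1}^H(H-j+1)\,\varphi(N_j).$$

**Theorem 1.** *For every prior, every threshold agent and every price agent satisfies $\mathcal L\le\min\{H,F\}$.*

When $H=1$ and $p=2$, this gives the bandit cost $\sqrt D$. For longer horizons, $F$ can be much larger than $H$ times the bandit cost. Our main result is that this increase is necessary.

**Theorem 2.** *Let $S,A\ge2$, $H\ge1$, and $p\ge1$, and fix a threshold $D>0$ or a price $\lambda>0$. There is a finitely supported prior, with deterministic rewards and known deterministic transitions, under which every corresponding agent satisfies*
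$$\mathrm{Reg}_k\ge10^{-5}\min\{H,F\}\qquad\text{for all }k\ge1.$$

We have not optimized the constant. Evaluating $F$ gives the following orders.

**Corollary 1.** *Let $S,A\ge2$. Up to universal constants, the supremum of $\mathcal L$ over priors is as follows.*

| Agent | Range | Worst-case long-run regret |
|---|---|---|
| Threshold | $S\le A^{\lfloor H/2\rfloor}$ | $\min\{H,\ H^2(SD)^{1/p}\}$ |
| Threshold | $S\ge A^{H-1}$, $D\le A^{-(H-1)}$, $p\le2$ | $(A^{H-1}D)^{1/p}$ |
| Price | all parameters | $\min\{H,\ H^2(\lambda\log\min\{SA,A^H\})^{1/p}\}$ |

In particular, the threshold agent admits no bound $\mathcal L\le\mathrm{poly}(H,A)\,D^\gamma$ that holds for all $S$, whatever the exponent $\gamma>0$. A price is more robust. For $p=1$, its worst case over all finite state spaces is $\Theta(\min\{H,\lambda H^3\log A\})$.

The example behind Theorem 2 is a building with two wings and many rooms, one of which hides a stream of bonuses. Checking a room is costly if the bonuses are elsewhere. In any given room they are so unlikely that the agent never checks. Before entering a wing, however, the agent has several chances to switch wings for a rising toll. The other wing holds the bonuses with probability one half, which is too likely to ignore. The agent therefore switches back and forth, pays many tolls, reaches a room, and declines to check it. It learns nothing, so the same thing happens in the next episode.

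In the bandit experiments of Arumugam et al. (2023), the rate decays as the agent learns. Our example shows that it need not decay in an MDP, and that some capacity can be much worse than none.

**Corollary 2.** *Let $S,A\ge2$, $H\ge130$, and $H(\lambda\log A)^{1/p}\le1$. There is a prior under which the price agent's posterior never changes and the following hold in every episode. Its rate is at least $0.13$ nats at each of $\lfloor H/130\rfloor$ steps. Its regret is at least $H/1040$ times the positive regret of a capped agent with $R=0$.*

### 3.3 The Cost of a Rate Cap

A hard limit on information has no long-run cost.

**Theorem 3.** *For every prior and every $R>0$, every capped agent satisfies $\mathcal L=0$.*

A capped agent gains nothing by leaving capacity unused. Once it knows the values of its habitual actions, it spends its capacity on any alternative that might be better. Threshold and price agents both prefer to save information, so they can stop considering an alternative permanently.

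### 3.4 Committing to a Hypothesis

The amplification can be removed while keeping the same threshold or price at every step. A *committed* agent draws one environment $\widehat{\mathcal M}$ from its posterior $\zeta_1$ at the start of each episode. At step $h$, it selects a channel $\delta_h$ as in Section 2.2, using $\zeta_h$ as its belief. It executes $a_h\sim\delta_h(\cdot\mid\widehat{\mathcal M})$ and sets
$$\zeta_{h+1}(dM)\propto\delta_h(a_h\mid M)\,\zeta_h(dM).$$
Between episodes, it returns to its true posterior.

**Theorem 4.** *For every prior, every committed threshold or price agent satisfies $\mathcal L\le H\varphi(1)$. If $S\ge2$, some prior gives $\mathcal L\ge H\varphi(1)/8$.*

A committed agent treats its earlier choices as evidence about the hypothesis that it is pursuing. If those choices led it to a particular room because the hypothesis placed a bonus there, that bonus is no longer unlikely when it arrives.

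## 4 Discussion

### 4.1 Related Work on Satisficing, Exploration, and Incomplete Learning

Russo and Van Roy (2022) connected satisficing to rate-distortion theory. Arumugam and Van Roy (2021, 2022) developed agents that compute their own targets, for bandits and for model compression. Those analyses apply one compression per bandit round or per episode. The closest work is the continual formulation of Arumugam et al. (2023), for which we know of no earlier bound on the long-run cost of distortion.

Resampling at every step is known to be slow even without a capacity limit. Russo et al. (2018) and Tarbouriech et al. (2023) give chains on which it needs exponentially many episodes. That loss is temporary, as Theorem 3 with $R\ge\log A$ confirms. The loss in Theorem 2 is permanent and is caused by the capacity limit. The ideas behind Section 3.4 come from this literature. Strens (2000) holds a sample fixed, Tarbouriech et al. (2023) condition on earlier actions being optimal, and our proof uses the decomposition of Osband et al. (2013). Goo and Hong (2026) give sharp leading-order rates, up to logarithms, for posterior sampling without a capacity limit.

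Several other ingredients are also known. A price on information can exclude actions entirely, as shown in work on rational inattention (Matějka and McKay, 2015; Caplin et al., 2019). Lemma 5 applies that criterion. The study of incomplete learning through limiting beliefs goes back to Rothschild (1974) and Easley and Kiefer (1988), and our examples resemble self-confirming equilibria (Fudenberg and Levine, 1993). Littman et al. (1995) observed that acting on full-information action values presumes that uncertainty will vanish after one step. The sum of maximal reaching probabilities in Lemma 4 is a state-based form of the cumulative reachability of Xie et al. (2023).

### 4.2 Scope of the Results

Our upper bounds assume finite episodic MDPs, exact inference, and exact channel optimization. They concern the long run and give no rate of convergence, so Theorem 3 does not say that a small cap permits fast learning. Our lower bounds use rewards and transitions that depend on the step. They can be written as stationary MDPs with at most $SH$ states. Theorem 2 also uses the threshold agent's preference for lower distortion among channels of equal rate, whereas Theorem 1 holds for any channel that meets the threshold.

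### 4.3 Conclusion

Thresholds, prices, and caps describe the same trade-off for one decision, but they predict different behavior over a lifetime. Under a threshold or a price, an agent can persistently pay for options that it never exercises. Under a positive cap, its regret vanishes. Multi-step tasks may therefore distinguish accounts of cognitive load that a single choice cannot.

## A Proof of Theorem 1

We begin with a classical fact about one decision (Blahut, 1972; Csiszár, 1974). For a distribution $q$ on $[A]$, write
$$Z_q=\sum_a q(a)e^{-\Delta(a)^p/\lambda},\qquad \delta_q(a\mid\mathcal M)=\frac{q(a)e^{-\Delta(a)^p/\lambda}}{Z_q}.$$
Let $J(\delta)=\mathbb I(\mathcal M;\widetilde A)+\mathbb E[\Delta(\widetilde A)^p]/\lambda$.

**Fact 1.** *Every channel $\delta$ with marginal $q$ satisfies $J(\delta)\ge-\mathbb E\log Z_q$. If $\delta$ minimizes $J$, then $\delta=\delta_q$ almost surely and $q$ maximizes $\mathbb E\log Z_q$.*

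*Proof.* Expanding the divergence gives $J(\delta)=\mathbb E[D_{\rm KL}(\delta\,\|\,\delta_q)]-\mathbb E\log Z_q$. For any $q'$, the rate of $\delta_{q'}$ is at most $\mathbb E[D_{\rm KL}(\delta_{q'}\,\|\,q')]$, so $J(\delta_{q'})\le-\mathbb E\log Z_{q'}$. Both claims follow. ∎

Define $(\psi(x),\kappa)=(x^p,D)$ for a threshold agent and $(\psi(x),\kappa)=(e^{x^p/\lambda},A)$ for a price agent. In both cases $\psi$ is nonnegative, increasing, and convex on $[0,\infty)$, and $\varphi(N)=\min\{1,\psi^{-1}(N\kappa)\}$.

**Lemma 1.** *The channel of a threshold or price agent satisfies $\mathbb E[\psi(\Delta(\widetilde A))]\le\kappa$. If $\varphi(1)<1$, then $\mathbb E[\Delta(\widetilde A)]\le\varphi(1)$.*

*Proof.* For a threshold, the first claim is the constraint itself. For a price, Fact 1 gives $\mathbb E[\psi(\Delta(\widetilde A))]=\mathbb E[1/Z_q]$. Differentiating $\mathbb E\log Z_q$ at its maximizer toward the uniform distribution gives $\mathbb E[Z_{\rm unif}/Z_q]\le1$. Some action has gap zero, so $Z_{\rm unif}\ge1/A$ and $\mathbb E[1/Z_q]\le A$. The second claim follows from Jensen's inequality. ∎

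Next we describe what an agent eventually knows. Index the decisions by $\tau$, and let $\mathcal F_\tau$ be the history before decision $\tau$, including the current state. The vector $\theta=(r,P)$ lies in a compact set, and $Q^\star$, $V^\star$, and $\Delta$ are continuous functions of $\theta$. Let $\eta_\tau$ be the law of $\theta$ given $\mathcal F_\tau$, and let $\eta_\infty$ be its law given the entire history $\mathcal F_\infty$. Call a pair $(h,s)$ or a triple $(h,s,a)$ *recurrent* if it occurs in infinitely many episodes.

**Lemma 2.** *For any agent, the following hold almost surely.*

1. *The beliefs $\eta_\tau$ converge weakly to $\eta_\infty$.*
2. *At each recurrent triple, $\eta_\infty$ is concentrated on the true mean reward and transition law. If $h<H$, every successor of positive probability is recurrent.*
3. *For each nonrecurrent triple, the conditional probability given $\mathcal F_\tau$ of executing it at decision $\tau$ tends to zero. So does the conditional probability of executing it in episode $k$, given the history at the start of that episode.*

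*Proof.* Part 1 is martingale convergence, applied to a countable dense set of continuous functions.

On the event that a triple is recurrent, the strong law shows that its empirical mean reward and transition frequencies converge to the true values. The event and these limits are $\mathcal F_\infty$-measurable. This proves part 2.

Lévy's conditional Borel–Cantelli lemma states that, almost surely, infinitely many events in an adapted sequence occur exactly when their one-step conditional probabilities have infinite sum. Applying it to decisions and to episodes proves part 3. ∎

Fix a sample path on which Lemma 2 holds. For a recurrent pair $(h,s)$, let $\mathcal A_h^\circ(s)$ be its nonempty set of recurrent actions. By part 2, restricting the true MDP to these actions gives an MDP on the recurrent pairs. Write $Q^\circ$ and $V^\circ$ for its optimal values.

From now on, these sets and values are held fixed. The symbol $\mathbb E_\tau$ denotes integration against the posterior and channel at decision $\tau$, and $\mathbb E_\infty$ denotes integration against $\eta_\infty$. For recurrent $(h,s)$, define three continuous functions of $\theta$:
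$$e_h(s)=\min_{a\in\mathcal A_h^\circ(s)}\Delta_h(s,a),\qquad U_h(s)=V_h^\star(s)-V_h^\circ(s),$$
$$G_h(s)=\max_{a\in\mathcal A_h^\circ(s)}\big|Q_h^\star(s,a)-Q_h^\circ(s,a)\big|.$$
Set $U_{H+1}=0$.

Under $\eta_\infty$, almost every $\theta$ agrees with the true MDP on all recurrent triples. For such $\theta$, we have $Q^\star\ge Q^\circ$ on those triples, and
$$0\le U_h(s)\le e_h(s)+G_h(s),\qquad G_h(s)=\max_{a\in\mathcal A_h^\circ(s)}\sum_xP_h(x\mid s,a)U_{h+1}(x)\le H-h.\tag{1}$$
The upper bound on $U_h(s)$ follows from $V_h^\star(s)=e_h(s)+\max_{a\in\mathcal A_h^\circ(s)}Q_h^\star(s,a)$.

Let $q_\tau$ be the action distribution at a visit $\tau$ to $(h,s)$. The conditional regret of that decision is $\rho_\tau=\sum_aq_\tau(a)\,\mathbb E_\tau[\Delta_h(s,a)]$.

**Lemma 3.** *Consider an agent that acts through any posterior channel at each step, as in Section 3.1. Let $\chi\ge0$ be continuous and nondecreasing. Along the visits $\tau$ to a recurrent pair $(h,s)$,*
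$$\mathbb E_\infty[\chi(e_h(s))]\le\liminf_\tau\mathbb E_\tau[\chi(\Delta_h(s,\widetilde A))],\tag{2}$$
$$\limsup_\tau\Big(\rho_\tau-\mathbb E_\tau[\Delta_h(s,\widetilde A)]\Big)\le\mathbb E_\infty[G_h(s)].\tag{3}$$

*Proof.* Let $\epsilon_\tau$ be the mass that $q_\tau$ places outside $\mathcal A_h^\circ(s)$. It tends to zero by Lemma 2. Since $e_h(s)\le\Delta_h(s,a)$ for recurrent $a$,
$$\mathbb E_\tau[\chi(e_h(s))]\le\mathbb E_\tau[\chi(\Delta_h(s,\widetilde A))]+\chi(H)\epsilon_\tau.$$
Weak convergence gives (2).

For (3), put $X(a)=Q_h^\star(s,a)-Q_h^\circ(s,a)$ for recurrent $a$, and $X(a)=Q_h^\star(s,a)$ otherwise. The target has marginal law $q_\tau$, so the constants $Q_h^\circ(s,a)$ cancel in the identity
$$\rho_\tau-\mathbb E_\tau[\Delta_h(s,\widetilde A)]=\mathbb E_\tau[X(\widetilde A)]-\sum_aq_\tau(a)\,\mathbb E_\tau[X(a)].$$
The first term on the right is at most $\mathbb E_\tau[G_h(s)]+H\epsilon_\tau$. Each $\mathbb E_\tau[X(a)]$ converges to $\mathbb E_\infty[X(a)]\ge0$. This proves (3). ∎

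It remains to bound the value that can be hidden beyond the recurrent actions.

**Lemma 4.** *For a threshold or price agent with $\varphi(1)<1$, every recurrent pair satisfies*
$$\mathbb E_\infty[G_h(s)]\le\sum_{j=2}^{H-h+1}\varphi(N_j).$$

*Proof.* For a deterministic policy $\pi$ of the restricted MDP, let $\mu_j^\pi$ be the law of the state at step $h+j-1$ when starting from $(h,s)$. Put $w_j(x)=\max_\pi\mu_j^\pi(x)$. These numbers do not depend on the integration variable $\theta$. They satisfy $w_j\le1$, $\sum_xw_1(x)=1$, and
$$w_{j+1}(x')\le\sum_xw_j(x)\sum_{a\in\mathcal A^\circ_{h+j-1}(x)}P_{h+j-1}(x'\mid x,a).$$
Hence $\sum_xw_j(x)\le\min\{S,A^{j-1}\}=N_j$.

Let $j_0$ be the largest $j\le H-h+1$ with $\varphi(N_j)<1$. Let $\pi(\theta)$ choose a maximizing action in (1) at every recurrent pair. Iterating (1) gives, for $\eta_\infty$-almost every $\theta$,
$$G_h(s)\le\sum_{j=2}^{j_0}Y_j+(H-h+1-j_0),\qquad Y_j=\sum_x\mu_j^{\pi(\theta)}(x)\,e_{h+j-1}(x).$$
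By Lemma 1 and (2), $\mathbb E_\infty[\psi(e)]\le\kappa$ at every recurrent pair. Jensen's inequality now gives
$$\psi(\mathbb E_\infty Y_j)\le\sum_xw_j(x)\,\mathbb E_\infty[\psi(e_{h+j-1}(x))]\le N_j\kappa.$$
Thus $\mathbb E_\infty Y_j\le\varphi(N_j)$ for $j\le j_0$. Each of the remaining $H-h+1-j_0$ indices has $\varphi(N_j)=1$. ∎

*Proof of Theorem 1.* If $\varphi(1)=1$, then $F\ge H$ and there is nothing to prove. Suppose $\varphi(1)<1$. After finitely many episodes, only recurrent pairs are visited. Write $\rho_{k,h}$ for the conditional regret at step $h$ of episode $k$. Lemmas 1, 3, and 4 show that almost surely
$$\limsup_k\sum_{h=1}^H\rho_{k,h}\le\sum_{h=1}^H\sum_{j=1}^{H-h+1}\varphi(N_j)=F.$$
The sum on the left is bounded and has expectation $\mathrm{Reg}_k$. The reverse Fatou lemma gives $\mathcal L\le F$. ∎

## B Proof of Theorem 2 and Its Corollaries

We will use that $\varphi$ is nondecreasing and satisfies $\varphi(2N)\le2\varphi(N)$. We first identify a bonus that the agent never checks for.

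**Lemma 5.** *Let $N\ge2$ and $0<b\le\varphi(N)/4$. Suppose all actions at a state have the same successor, and action $1$ pays $1/2$. Under the agent's belief, with probability $1/N$ one uniformly chosen action in $\{2,\dots,A\}$ pays $1/2+b$. Every other reward from these actions is $1/2-2b$. Then a threshold or price agent takes action $1$ with probability one.*

*Proof.* The constant action $1$ has distortion $b^p/N$. Every other constant action has distortion at least $(2b)^p/2>b^p/N$. For a threshold agent, $b^p/N\le D$, so the least feasible rate is zero. Channels of rate zero are mixtures of constant actions, and action $1$ alone has the least distortion among them.

For a price agent, put $\beta=1/(N(A-1))\le1/2$ and $x=b^p/\lambda$. Since $AN\le\beta^{-2}$, we have $0<x\le\frac14\log(AN)\le\frac12\log(1/\beta)$. For $a\ne1$, the difference $\Delta(1)^p-\Delta(a)^p$ equals $b^p$ with probability $\beta$ and is at most $-2b^p$ otherwise. Therefore
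$$\xi_a:=\mathbb E\big[e^{(\Delta(1)^p-\Delta(a)^p)/\lambda}\big]\le\beta e^x+(1-\beta)e^{-2x}<1.$$
For the last inequality, the middle expression is convex in $x$. It equals $1$ at $x=0$ and equals $\sqrt\beta+\beta(1-\beta)<1$ at $x=\frac12\log(1/\beta)$.

Set $\xi_1=1$. By Fact 1 and Jensen's inequality, a channel with marginal $q$ satisfies
$$J(\delta)\ge\mathbb E[\Delta(1)^p]/\lambda-\log\sum_aq(a)\xi_a.$$
Unless $q(1)=1$, this exceeds the objective of the constant action $1$. ∎

**The construction.** Take integers $n\ge0$ and $m\ge1$ and a number $y$ such that
$$m\varphi(1)\le1,\qquad\varphi(1)\le y\le\varphi(N_{n+1}).\tag{4}$$
Define
$$t=\lfloor m/65\rfloor,\quad u=m-t,\quad b=y/8,\quad W=ub,\quad g=\frac W{t+1},\quad c_h=hg.$$
Let $N'=\min\{A^n,\lfloor S/2\rfloor\}$ and $N=2N'$. Then $2\le N\le S$ and $N_{n+1}\le2N$, so $b\le\varphi(N)/4$.

A state is a pair $(i,x)$, where $i\in\{0,1\}$ is a wing and $x\in\{0,\dots,N'-1\}$ is a room. The initial state is $(0,0)$. The prior draws a hidden pair $(i^\star,x^\star)$ and a hidden action $a^\star\in\{2,\dots,A\}$ uniformly and independently. An episode has three phases, of total length $n+m$.

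1. **Tolls ($t$ steps).** At step $h$, action $1$ keeps the wing and pays $1$. Every other action switches wings and pays $1-c_h$. The room remains $0$.
2. **Routing ($n$ steps).** Action $a$ moves $(i,x)$ to $(i,(Ax+a-1)\bmod N')$ and pays $1$. Since $N'\le A^n$, every room in the current wing can be reached.
3. **Checking ($u$ steps).** The state stays fixed. Action $1$ pays $1/2$. Action $a^\star$ pays $1/2+b$ at $(i^\star,x^\star)$. All other rewards are $1/2-2b$.

All rewards lie in $[0,1]$ if $my\le1$. Otherwise only the toll rewards can leave this range, and we handle that in Case 3 below.

**Lemma 6.** *Under (4), the agent's posterior never changes, and its regret in every episode is at least $(t+4)W/8\ge m^2y/4225$.*

*Proof.* While the posterior equals the prior, Lemma 5 makes the agent take action $1$ at every checking step. Its observations then carry no information about the hidden variables. By induction, the posterior always equals the prior. The agent's return is therefore $B=t+n+u/2$ minus its tolls.

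Let $B_h$ be the part of $B$ earned from step $h$ onward. For $h\le t+1$, backward induction gives
$$V_h^\star(i,0)=\begin{cases}B_h+W&\text{if }i=i^\star,\\B_h+W-c_h&\text{if }i\ne i^\star.\end{cases}$$
The base case uses $c_{t+1}=W$, and the inductive step uses $c_h<c_{h+1}$. In particular, $\mathbb E[V_1^\star(0,0)]\ge B+W/2$.

At toll step $h$, staying in the wrong wing has gap $g$. Leaving the right wing has gap $c_h+c_{h+1}>g$. If $t\ge1$, then $u\ge64t\ge32(t+1)$, so $g\ge4y\ge4\varphi(1)$. Also $\varphi(1)\le1/65$ by (4). Lemma 1 and Markov's inequality show that the target makes the wrong choice between staying and switching with probability at most $1/4$.

Switching is correct with probability $1/2$. The target therefore switches with probability at least $1/4$, and so does the executed action. The expected tolls are at least $\frac14\sum_{h=1}^tc_h=tW/8$. Hence the regret is at least $W/2+tW/8$. The final bound follows from $t+4\ge m/65$ and $W\ge8my/65$. ∎

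The next lemma selects how much of the episode to spend on routing.

**Lemma 7.** *Put $f(i)=\varphi(N_{H-i+1})$, and let $m$ be the largest $i\in[H]$ with $f(i)\ge f(1)/2$. Then $F\le16m^2f(m)$.*

*Proof.* The sequence $\log N_j$ is concave. For either agent, it follows that $\log f$ is concave and nonincreasing. If $m<H$, then $f(m+1)<f(1)/2$, so concavity gives $f(i)\le f(1)2^{-(i-1)/m}$ for $i>m$. For $i\le m$, we have $f(i)\le f(1)\le2f(1)2^{-(i-1)/m}$. Thus
$$F=\sum_{i=1}^Hi\,f(i)\le\frac{2f(1)}{(1-2^{-1/m})^2}\le8m^2f(1)\le16m^2f(m),$$
where we used $1-2^{-x}\ge x/2$ on $[0,1]$. ∎

*Proof of Theorem 2.* Take $m$ from Lemma 7 and put $n=H-m$, so that $f(m)=\varphi(N_{n+1})$.

*Case 1: $m\varphi(1)>1$.* Use the construction with no routing steps, with $m'=\lfloor1/\varphi(1)\rfloor\le H$ in place of $m$, and with $y=\varphi(1)$. Since $1/2\le m'y\le1$, its rewards lie in $[0,1]$ and its regret is at least $m'/8450$.

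Place $\lfloor H/m'\rfloor\ge H/(2m')$ copies in sequence, with every final action of one copy leading to the start of the next. Fill any remaining steps with zero rewards. The gaps inside each copy are unchanged, so the proof of Lemma 6 applies to every copy. The total regret is at least $H/16900$.

*Case 2: $m\varphi(1)\le1$ and $m\ge H/2$.* Take $y=\min\{f(m),1/m\}$. Then (4) holds and $my\le1$. By Lemmas 6 and 7, the regret is at least $\min\{F/16,H/2\}/4225$.

*Case 3: $m\varphi(1)\le1$ and $m<H/2$.* Take $y=\min\{f(m),H/m^2\}$. Again (4) holds, and the regret is at least $\min\{F/16,H\}/4225$. If $t=0$, all rewards already lie in $[0,1]$.

If $t\ge1$, then $H>130$, and we defer the tolls. Their total is at most $tW/2\le m^2y/1040\le H/1040$. Let every toll step pay $1$, and record the accumulated toll in the state. Subtract it in equal installments from the rewards of the first $v=\lceil H/1040\rceil$ routing steps, then erase the record. All rewards now lie in $[0,1]$. Every action sequence has the same total return as before, so the gaps are unchanged. The record reveals nothing about the hidden variables, so Lemma 6 still applies.

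It remains to count states. The record is a multiple of $g$ between $0$ and $gt(t+1)/2$, so it takes at most $H^2/2$ values. While it is kept, at most $H^2A^{v-1}$ states are reachable at any step. Maximality of $m$ gives $\varphi(N_n)<\varphi(N_H)$, and hence $A^{n-1}<S$. Since $H>130$, we also have $n-v\ge H/3$ and $H^2\le2^{H/3}$. Therefore $H^2A^{v-1}\le A^{n-1}<S$.

In all three cases, the regret of every episode is at least $\min\{H,F\}/67600$. ∎

*Proof of Corollary 1.* We always have $F\le H^2\varphi(N_H)$. In the first row, $N_j=S$ for $j>\lfloor H/2\rfloor$. In the third row, $\log(AN_j)=\min\{\log(SA),j\log A\}$, so $\varphi(N_j)\ge\varphi(N_H)/2$ for $j\ge H/2$. In both cases $F\ge H^2\varphi(N_H)/16$.

In the second row, $\varphi(N_H)=(A^{H-1}D)^{1/p}\le1$ and
$$\varphi(N_H)\le F\le\varphi(N_H)\sum_{i\ge1}i\,2^{-(i-1)/2}\le12\,\varphi(N_H).$$
Theorems 1 and 2 complete the proof. ∎

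*Proof of Corollary 2.* For a price agent, the preceding proof gives $m\ge H/2$. The assumption on $\lambda$ then places us in Case 2, with $t\ge\lfloor H/130\rfloor\ge1$. At each toll step, the target identifies the fair bit $i^\star$ with error probability at most $1/4$. By Fano's inequality, its rate is at least $\log2-\frac14\log4-\frac34\log\frac43>0.13$.

An agent with $R=0$ takes a constant action of least distortion. By the gaps computed in Lemmas 5 and 6, it never switches and never checks. Its regret lies in $[W/2,W]$. The ratio of the regrets is therefore at least $(t+4)/8\ge H/1040$. ∎

## C Proof of Theorem 3

Fix a sample path as in Appendix A. We prove by backward induction on $h$ that, at every recurrent pair, $U_h(s)=G_h(s)=0$ almost surely under $\eta_\infty$ and the channel's distortion tends to zero along visits.

Suppose $U_{h+1}$ vanishes at all recurrent pairs, which is true for $h=H$. Then $G_h(s)=0$ by (1). Choose $a^\circ\in\mathcal A_h^\circ(s)$ to maximize $Q_h^\circ(s,\cdot)$. Almost surely under $\eta_\infty$,
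$$e_h(s)=\Delta_h(s,a^\circ)=U_h(s).$$
Put $z=\mathbb E_\infty[U_h(s)^p]$, and let $d_\tau$ be the agent's distortion at visit $\tau$. Inequality (2) gives $\liminf_\tau d_\tau\ge z$.

Let $\alpha=\min\{1,R/\log A\}>0$. Consider the channel that outputs an optimal action of $\mathcal M$ with probability $\alpha$ and outputs $a^\circ$ otherwise. Mutual information is convex in the channel, so its rate is at most $\alpha\log A\le R$. Optimality of the agent's channel gives
$$d_\tau\le(1-\alpha)\,\mathbb E_\tau[\Delta_h(s,a^\circ)^p]\longrightarrow(1-\alpha)z.$$
Hence $z=0$ and $d_\tau\to0$, which completes the induction.

By Jensen's inequality, $\mathbb E_\tau[\Delta_h(s,\widetilde A)]\le d_\tau^{1/p}\to0$. Inequality (3) now gives $\rho_\tau\to0$ almost surely. Bounded convergence yields $\mathrm{Reg}_k\to0$. ∎

## D Proof of Theorem 4

The upper bound is trivial if $\varphi(1)=1$, so assume $\varphi(1)<1$. Given the history at the start of episode $k$, the environments $\mathcal M$ and $\widehat{\mathcal M}$ are independent and identically distributed. During the episode, the action probabilities depend on $\widehat{\mathcal M}$ and the observed history, while the observation laws depend on $\mathcal M$ and the observed history. The joint likelihood therefore factors, and $\zeta_h$ is the conditional law of $\widehat{\mathcal M}$ at step $h$.

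Mark the quantities of $\widehat{\mathcal M}$ with hats. Lemma 1 gives $\mathbb E[\widehat\Delta_h(s_h,a_h)]\le\varphi(1)$. For a triple $z=(h,s,a)$, define
$$\mathrm{err}_z=|\widehat r_h(s,a)-r_h(s,a)|+H\big\|\widehat P_h(\cdot\mid s,a)-P_h(\cdot\mid s,a)\big\|_1\le3H.$$
We have $\mathbb E[V_1^\star(s_1)]=\mathbb E[\widehat V_1^\star(s_1)]$. Telescoping the Bellman equation of $\widehat{\mathcal M}$ along the actual trajectory gives
$$\mathrm{Reg}_k\le H\varphi(1)+\sum_z\mathbb E\big[\mathrm{err}_z\,\mathbf 1\{z\text{ is executed in episode }k\}\big].$$
Given the history at the start of the episode, each summand is at most the conditional mean of $\mathrm{err}_z$. It is also at most $3H$ times the conditional probability of executing $z$. By Lemma 2, the first quantity tends to zero if $z$ is recurrent, and the second tends to zero otherwise. Bounded convergence gives $\mathcal L\le H\varphi(1)$.

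For the lower bound, use only the checking phase of Appendix B, with $N=2$, $u=H$, and $b=\varphi(1)/4$. By Lemma 5, the channel is the constant action $1$ at every step, so neither $\zeta_h$ nor the posterior changes. The agent misses a bonus of $Hb$ with probability $1/2$. Its regret in every episode is $H\varphi(1)/8$. ∎
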